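# A SHORT PROOF OF THE MAXIMUM AVERAGE WEIGHT SUBTREE THEOREM

Claude

*Autonomous unpublished manuscript*

Faigle and Kern showed that, for nonnegative gains and costs, a rooted subtree of maximum average weight can be found in strongly polynomial time. We prove this with a single rule: while some branch has a lower average than the current tree, delete a smallest such branch. Correctness follows by summing one inequality. With a minimum cut computation in each round, the same proof covers all finite ordered sets. We also shorten the clique reduction showing that the problem is NP-complete on general ordered sets when the cardinality is prescribed. The theorems are known, and the contribution lies in the proofs.

Suppose that a number of projects are on offer, each with a gain and a cost, and that some of them presuppose others. Which admissible selection earns the most per unit of cost? One may start with all the projects and keep abandoning groups that pull the average down. We show that this idea is exact if the groups are chosen with a little care.

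Let $P$ be an ordered set with $n\ge 1$ elements and weights $r,s:P\to\mathbb Q_+$, zero included. The weight of a subset is the sum of the weights of its elements. An *ideal* is a subset that is closed downward, and a *filter* is one that is closed upward. We seek an ideal $I$ that maximizes
$$q(I)=r(I)/s(I).$$
Following Faigle and Kern (1994), we read $0/0$ as $1$ and $a/0$ as $\infty$ for $a>0$. A rooted tree is ordered with the root as its least element, so its nonempty ideals are the subtrees containing the root.

Faigle and Kern prove that the problem is NP-complete under a cardinality constraint (their Theorem 1), polynomial without one (their Theorem 2), and in the latter case strongly polynomial on rooted trees (their Theorem 4). We regard the last statement as the main theorem. Their introduction singles it out, and it needs the longest argument: their $O(n^3)$ algorithm first solves the problem at every other node, and its correctness is sketched by induction. We prove it in Section 2. The other two statements are proved in Sections 1 and 3.

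Several other approaches to the tree problem are known. In the scheduling method of Horn (1972) and Adolphson and Hu (1973), a nonroot node of largest quotient is merged with its father. This is justified by an exchange argument on an optimal solution and an induction over the contracted trees. Klau et al. (2003) obtain $O(n^2)$ steps from the Newton iteration of Dinkelbach (1967), which requires a routine for the linear problem and a bound on the number of iterations. They also reach $O(n\log n)$ by parametric search. Carlson and Eppstein (2006) achieve linear time for positive costs.

Closest to our rule is weakest-link pruning (Breiman et al. 1984; Chou, Lookabaugh and Gray 1989). It deletes a branch of least quotient and is usually justified by identifying the resulting trees as the optima of a parametric problem. From it we take the deletion of one branch at a time, and from Dinkelbach the comparison with the current quotient.

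What we have not found in the literature is the choice of a *smallest* branch below the average, together with the direct proof that this choice allows. The proof needs no contraction, no exchange with an optimal solution and no auxiliary optimization problem. It also covers zero costs. Merging and weakest-link pruning have short proofs too, so the saving over them is smaller than the saving over the original argument. No running time below improves on the best known.

## 1. PRESCRIBED CARDINALITY

Faigle and Kern reduce from CLIQUE by placing the vertices of a graph below its edges, a device also used for sequencing problems in Garey and Johnson (1979). We keep this idea but work with ordered pairs. The count of vertices and edges then becomes a single inclusion.

**Theorem 1.** *The following problem is NP-complete, even for orders of height 1 and weights in $\{0,1\}$.*

**Instance:** *A finite ordered set $P$, weights $r:P\to\mathbb Z_+$ and positive integers $k$ and $R$.*

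**Question:** *Has some $k$-element ideal of $P$ weight at least $R$?*

**Proof.** The ideal is a certificate, so the problem is in NP. It is NP-complete to decide whether a graph $G=(V,E)$ has a clique of a given size $c\ge2$ (see Garey and Johnson 1979). Put
$$P=\{(u,v)\in V\times V:\ u=v\ \text{ or }\ uv\in E\},$$
and place each pair $(u,v)$ with $u\ne v$ above $(u,u)$ and $(v,v)$. Let $r$ be $0$ on the diagonal and $1$ elsewhere, and take $k=c^2$ and $R=c^2-c$.

A clique $S$ of size $c$ gives the required ideal $S\times S$. Conversely, let $I$ be an ideal as required, and let $S=\{v:(v,v)\in I\}$. Then
$$I\subseteq S\times S,\qquad |I|=c^2,\qquad |S|=|I|-r(I)\le c .$$
Hence $I=S\times S$, and $S$ is a clique of size $c$. ∎

With $s\equiv1$, the question asks whether $q(I)\ge R/k$ for some $k$-element ideal $I$.

The same set $P$ yields the two companion hardness results of Faigle and Kern. For the minimum weight problem, use the weights $1-r$ and the bound $c$. For submodular minimization with prescribed cardinality, let $f(A)$ count the vertices that occur in the pairs of $A\subseteq P$. This function is submodular, and $|A|=c^2$, $f(A)\le c$ hold exactly when $A=S\times S$ for a clique $S$ of size $c$.

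## 2. PRUNING A ROOTED TREE

A *branch* of a rooted tree $C$ consists of a node and all its descendants in $C$. In particular, $C$ is a branch of itself.

**Theorem 2.** *Let $T$ be a rooted tree with $n$ nodes, and let $r,s:T\to\mathbb Q_+$. An ideal maximizing $q$, either among all ideals or among the nonempty ones, can be found with $O(n^2)$ arithmetic operations and comparisons on numbers of polynomial length. Thus the problem is strongly polynomial.*

**Proof.** We run the following procedure.

**Algorithm PRUNE**

```
INIT:  C := T
LOOP:  IF s(C) = 0, THEN STOP
       λ := r(C)/s(C);   w := r − λs
       IF no branch of C has negative w-weight, THEN STOP
       delete from C a branch of negative w-weight with fewest nodes
       GOTO LOOP
```

Since $w(C)=0$, a deletion leaves a nonempty ideal $C'$ with $r(C')>\lambda s(C')$. So there are at most $n$ rounds, and $\lambda$ increases from each round to the next. A round takes $O(n)$ operations, because the weights and sizes of all branches can be added up from the leaves. Each number has the form $r(X)$, $s(X)$, $|X|$ or $r(X)-\lambda s(X)$ for a set $X$ of nodes, or is one of the quotients $\lambda$, and so has polynomial length.

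If the algorithm stops with $s(C)=0$, then $C$ is optimal. Indeed, either $r(C)>0$ and $q(C)=\infty$, or nothing was deleted and all weights are zero.

Otherwise, let $\lambda^*=q(C)$ be the final value of $\lambda$. The deleted branches and the final tree partition $T$ into *pieces*, one for each round. For the function $w$ of its own round, a piece $B$ has $w(B)\le0$, while every branch properly contained in $B$ has nonnegative weight. An ideal $I$ of $T$ either misses $B$ or meets it in $B$ minus some disjoint branches of this kind. In both cases,
$$w(I\cap B)\le0. \tag{1}$$
As $\lambda\le\lambda^*$ and $s\ge0$, this gives $r(I\cap B)\le\lambda^*s(I\cap B)$. Summing over the pieces, we obtain
$$r(I)\le\lambda^*s(I)\qquad\text{for every ideal } I. \tag{2}$$
Thus $q(I)\le q(C)$ whenever $s(I)>0$.

It remains to observe the convention $0/0=1$. By (2), an ideal with $s(I)=0$ has $r(I)=0$ and hence $q(I)=1$. So we return $C$, unless $\lambda^*<1$ and such an ideal is admissible, in which case we return that ideal. It suffices to try the empty set, if it is allowed, and the root alone. ∎

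We note that an arbitrary negative branch will not do. Take a path with $s\equiv1$ and gains $3,5,0$, starting at the root. Then $\lambda=8/3$, and the last two nodes form a negative branch, whose deletion would leave the quotient $3$. PRUNE deletes only the last node and stops at the optimum $4$.

## 3. GENERAL ORDERED SETS

The tree structure was needed only to find a piece that satisfies (1). In an arbitrary order, a minimum cut supplies one. We use the fact that a minimum cut in a network with nonnegative rational capacities can be found in strongly polynomial time (Edmonds and Karp 1972).

The resulting algorithm is not new. It is Dinkelbach's iteration on nested sets, as used for density problems by Picard and Queyranne (1982), Gallo, Grigoriadis and Tarjan (1989) and Hochbaum et al. (2025). Strong polynomiality also follows from Megiddo (1979), as Tamir observed in a note added to the paper of Faigle and Kern. Our point is that the proof of Theorem 2 applies with one change.

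**Theorem 3.** *Let $P$ be an ordered set with $n$ elements, and let $r,s:P\to\mathbb Q_+$. An ideal maximizing $q$, either among all ideals or among the nonempty ones, can be found in strongly polynomial time, using at most $n$ minimum cut computations on at most $n+2$ nodes.*

**Proof.** Run PRUNE from $C=P$, but in each round choose a filter $B$ of $C$ of minimum $w$-weight. If $w(B)<0$, delete $B$, which leaves an ideal of $P$. Otherwise stop and take $B=C$ as the last piece. It also has minimum weight, since $w(C)=0$.

For every ideal $I$ of $P$, the set $B\setminus I$ is a filter of $C$. Hence
$$w(I\cap B)=w(B)-w(B\setminus I)\le0,$$
which is (1). The bound on the number of rounds, the case $s(C)=0$ and inequality (2) follow as before. In the final check for $0/0$, try each minimal element of $P$ in place of the root, since every nonempty ideal contains one.

To find $B$, we use the construction of Picard (1976). Add a source $a$ and a sink $b$ to $C$, and introduce

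- an arc $(a,i)$ of capacity $-w(i)$ whenever $w(i)<0$;
- an arc $(i,b)$ of capacity $w(i)$ whenever $w(i)>0$;
- an arc $(i,j)$ of infinite capacity whenever $i<j$ in $C$.

The cut with source side $\{a\}\cup B$ is finite exactly when $B$ is a filter. Its capacity is then
$$w(B)+\sum_{i\in C:\ w(i)<0}|w(i)|.$$
The sum does not depend on $B$, so a minimum cut gives a filter of minimum weight. The number $1+\sum_{i\in C}|w(i)|$ may serve as the infinite capacity. ∎

## 4. REMARKS AND OPEN PROBLEMS

The simplification we claim is chiefly that of Theorem 2. The proof of Theorem 1 streamlines the classical reduction and rests on the same idea. Theorem 3 gives a short verification of a known algorithm.

The pieces produced by PRUNE certify the upper bound (2). They resemble the decomposition of an ordered set by quotients due to Sidney (1975), which Dose, Furini and Locatelli (2026) study in a knapsack setting. The proof above needs no optimality property of the deleted pieces beyond (1).

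Faigle and Kern also solve the problem with prescribed cardinality on rooted trees by dynamic programming (their Theorem 3 and Corollary 1). We do not simplify that result, since PRUNE has no control over the size of its output. Is there a comparably direct rule for it? For which orders besides trees can a piece satisfying (1) be found without a flow computation?
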